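\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\eps}{\varepsilon}
\newcommand{\emp}{\mathrm{emp}}
\newcommand{\Pemp}{\mathrm{Pemp}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\title{Does the Generalization Error of PERM Concentrate?\\
Dimension-Free Deviation Bounds on Product Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By McDiarmid's inequality, the generalization error of the empirical distribution of $m$ samples
is within $O(1/\sqrt m)$ of its mean, for every bounded hypothesis class. On product
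distributions, the product empirical distribution used by Product Empirical Risk Minimization
(PERM) can need exponentially fewer samples, but for it McDiarmid's inequality deteriorates with
the dimension. We determine what holds in high dimension. The total variation error is always
within $O(1/\sqrt m)$ of its mean. For general classes this is false: for conjunctions, the error
can be close to $0$ or close to $1$ with probability about $1/2$ each. A few extra samples,
however, restore concentration. For every class, every product distribution and every $r\le m$,
the error with $m+r$ samples exceeds the expected error with $m$ samples by at most
$\sqrt{\ln(1/\delta)/(2m)}+O(\ln(1/\delta)/r)$ with probability $1-\delta$, and the second term
is tight. Consequently, the confidence parameter enters the sample complexity additively for
every class, and a McDiarmid-type inequality holds at $99\%$ of all sample sizes. The method also
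applies to U-processes of arbitrary order.
\end{abstract}

\section{Introduction}
Generalization bounds are commonly proved in two steps. One bounds the expected error, using the
structure of the hypothesis class. One then shows that the error is unlikely to be far from its
expectation. For Empirical Risk Minimization (ERM) the second step is automatic: McDiarmid's
inequality \cite{McD89} settles it for all classes and distributions at once.

When the data have $n$ independent coordinates, ERM can be a poor choice. Guo, Huang, Tang and
Zhang \cite{GHTZ21} learn any product distribution with $k$ values per coordinate from
$O(\frac{nk}{\eps^2}\log\frac1\delta)$ samples, using the \emph{product empirical distribution},
which is the product of the empirical marginals. Lin \cite{Lin22} shows that the ordinary
empirical distribution requires $\Omega(k^n/\eps^2)$ samples for the same task. This favors
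optimizing against the product empirical distribution, a principle known as PERM. This note
studies what happens to the second step when ERM is replaced by PERM.

\paragraph{Why concentration matters on product distributions}
PERM has been applied to auctions, prophet inequalities and Pandora's problem \cite{GHTZ21}, and
to inventory control \cite{XMX24}. There $n$ counts bidders, boxes or time periods, and it may be
large compared to the number of samples. A concentration inequality lets one demand high
confidence, choose among many classes, or estimate the error from the data, all without knowing
why the expected error is small. For this purpose its deviation term should not grow with $n$.

\paragraph{Contribution of this note}
Lin \cite[Remark 2]{Lin22} distinguishes the expectation version of his theorem from the
high-probability version. Also, in the bounds he compares, $\log\frac1\delta$ is \emph{added} to
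the complexity term for ERM, while it \emph{multiplies} the complexity term for PERM. This leads
us to ask:
\begin{center}
\emph{Is the error of the product empirical distribution concentrated around its mean,\\
at a rate that does not depend on the dimension?}
\end{center}
Section~\ref{sec:main} gives the answer. For the total variation distance, it is yes
(Theorem~\ref{thm:tv}). For a general hypothesis class, it is no: the error can have essentially
the largest variance that a $[0,1]$-valued random variable can have (Theorem~\ref{thm:lower}).
Our main result (Theorem~\ref{thm:main}) is that the answer becomes yes for every class once we
compare two slightly different sample sizes, and we find the right trade-off between the number of
extra samples and the size of the deviation. In particular, the error can fluctuate only where the
learning curve drops abruptly. To our knowledge, these are the first concentration inequalities
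for the product empirical distribution that are centered at its own expected error and depend on
neither the dimension nor the class.

\section{Generalization Error on Product Distributions}\label{sec:setup}
Let $D=D^1\times\cdots\times D^n$ be a product distribution on a finite space
$T=T^1\times\cdots\times T^n$. None of our bounds depends on the sizes $|T^j|$. We view $m$
i.i.d.\ samples $S=(s_1,\dots,s_m)$ from $D$ as an $m\times n$ matrix of independent entries
$s_i^j$, and set
\[
\emp(S)=\frac1m\sum_{i=1}^m\delta_{s_i},\qquad
\Pemp(S)=\Big(\frac1m\sum_{i=1}^m\delta_{s_i^1}\Big)\times\cdots\times
\Big(\frac1m\sum_{i=1}^m\delta_{s_i^n}\Big).
\]
We write $Pf$ and $\Var_P(f)$ for the mean and variance of a function $f$ under a distribution
$P$. For a nonempty class $\cH$ of functions $h:T\to[0,1]$, the \emph{generalization error} of $P$
is $\err(P)=\sup_{h\in\cH}|Ph-Dh|$. A minimizer of $Ph$ over $\cH$ has excess risk at most
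$2\,\err(P)$. If $\cH$ contains all functions, then $\err(P)=\dTV(P,D)$. Our objects are
\[
Z_m=\err(\Pemp(S))\quad\text{for a sample $S$ of size $m$},\qquad\text{and}\qquad \mu_m=\E Z_m .
\]
The learning curve $m\mapsto\mu_m$ is nonincreasing. To see this, delete an independent, uniformly
random entry from each column. The resulting product empirical distribution has conditional mean
$\Pemp(S)$, and $\err$ is convex.

We use the following standard tools \cite[Theorems 4.10 and 6.6, Section 2.4]{BLM13}. Here
$\Ent(Y)=\E[Y\ln Y]-\E Y\ln\E Y$ and $\varphi(x)=e^x-x-1$.

\begin{fact}\label{fact}
Let $G$ be a bounded function of finitely many independent random variables, and let
$b\in\mathbb R$.
\begin{enumerate}
\item[(i)] $\Ent(e^{bG})\le\sum_i\E\,\Ent_i(e^{bG})$, where $\Ent_i$ is taken over the $i$-th
variable only.
\item[(ii)] If $G_i$ does not depend on the $i$-th variable, then
$\Ent(e^{bG})\le\sum_i\E[e^{bG}\varphi(b(G_i-G))]$.
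\item[(iii)] If $\ln\E e^{\lambda G}\le\frac{v\lambda^2}{2(1-c\lambda)}$ for all $0<\lambda<1/c$,
then $\Pr[G>\sqrt{2vt}+ct]\le e^{-t}$ for all $t>0$.
\end{enumerate}
\end{fact}

\subsection{Dimension-free concentration for ERM}
Replacing one sample moves $\emp(S)$ by at most $1/m$ in total variation. By McDiarmid's
inequality, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:mcd}
\big|\err(\emp(S))-\E\,\err(\emp(S))\big|\le\sqrt{\frac{t}{2m}} .
\end{equation}

\subsection{Known deviation bounds for PERM}
Two general arguments apply to $\Pemp$. First, McDiarmid's inequality for the $nm$ entries gives
$|Z_m-\mu_m|\le\sqrt{nt/(2m)}$ with probability at least $1-2e^{-t}$. This says nothing when
$n\gg m$. Second, $\Pemp(S)$ is the average of $\emp$ over all ways of permuting each column, so
Hoeffding's averaging argument \cite{Hoe63} gives
$Z_m\le\E\,\err(\emp(S))+\sqrt{t/(2m)}$ with probability at least $1-e^{-t}$. This has the right
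deviation but the wrong center. By \cite{Lin22}, the expected error of $\emp$ can remain large
long after $\mu_m$ has become small.

Other bounds assume something about the class. For classes of VC dimension at most $g$ on every
axis-parallel line, Holzman, Moran and Shlimovich \cite{HMS26} give the sample complexity
$O(\frac{n^2}{\eps^2}(g+\log\frac1\delta))$, which they also derive from \cite{CD17,LM19}. For the
total variation distance, the worst-case bound of \cite{GHTZ21} can be made additive in
$\log\frac1\delta$ with Agrawal's inequality for relative entropy \cite{Agr20}, but this does not
locate the error near its mean.

The quantity $\Pemp(S)h$ is a multi-sample U-statistic of order $n$. Classical inequalities for
suprema of U-statistics \cite{Arc95,Ada06} have constants that depend on the order. The closest
recent results make the order explicit: Ritzwoller and Syrgkanis \cite{RS26} treat finite classes,
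at a polylogarithmic cost in their size, and Minsker and Yao \cite{MY26} treat Euclidean classes
when the order is below the square root of the sample size. Both capture the variance of the
H\'ajek projection, which we do not. Our bounds instead hold for arbitrary classes and orders.

\section{Dimension-Free Concentration for PERM}\label{sec:main}
Our main theorem recovers \eqref{eq:mcd}, including its constant, up to a term that decays with
the number $r$ of extra samples.

\begin{theorem}\label{thm:main}
Let $D$ be any product distribution and $\cH$ any class. Let $1\le r\le m$ be integers, let
$t\ge1$, and put
\[
\Delta=\sqrt{\frac{t}{2m}}+\frac{31\,t}{r}.
\]
Then $\Pr[Z_{m+r}>\mu_m+\Delta]\le e^{-t}$ and $\Pr[Z_m<\mu_{m+r}-\Delta]\le e^{-t}$.
\end{theorem}

Thus about $\sqrt{tm}$ extra samples bring the deviation down to $O(\sqrt{t/m})$. The next theorem
shows that extra samples are necessary, and that the term $t/r$ has the right order in the range
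where it dominates. A \emph{conjunction class} on $\{0,1\}^n$ consists of the functions
$\prod_{j\in J}x^j$ for all sets $J$ of a given size.

\begin{theorem}\label{thm:lower}
Fix any $m\ge1$.
\begin{enumerate}
\item[(a)] There are conjunction classes and product distributions on $\{0,1\}^n$ such that, as
$n\to\infty$ through even values, $Z_m$ converges in law to the uniform distribution on $\{0,1\}$.
\item[(b)] Let $t\ge24$ and $1\le r\le\min\{m,\sqrt{tm}/7\}$. There are a conjunction class and a
product distribution such that
$\Pr\big[Z_{m+r}\ge\mu_m+\frac1{192}\min\{1,t/r\}\big]\ge e^{-t}$.
\end{enumerate}
\end{theorem}

The class of all functions, which is the one studied in \cite{GHTZ21,Lin22}, behaves better than
these subclasses. It needs no extra samples.

\begin{theorem}\label{thm:tv}
For every product distribution $D$, every $m\ge1$ and every $t>0$, with probability at least
$1-2e^{-t}$,
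\[
\big|\dTV(\Pemp(S),D)-\E\,\dTV(\Pemp(S),D)\big|\le32\sqrt{t/m}.
\]
\end{theorem}

The following consequences of Theorem~\ref{thm:main} are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor}
Let $D$ be any product distribution and $\cH$ any class. The following hold for all $t\ge1$.
\begin{enumerate}
\item[(a)] \emph{(Confidence is additive.)} If $0<\eps\le1$ and
$m\ge m_0+2\lceil64t/\eps^2\rceil$, then $\Pr[Z_m>\mu_{m_0}+\eps]\le e^{-t}$.
\item[(b)] \emph{(Most sample sizes need no extra samples.)} Let $0<\alpha<1$ and $N\ge1$. For all
$m\in\{1,\dots,N\}$ outside a set of size at most $\alpha N$ that does not depend on $t$,
\[
\Pr\big[|Z_m-\mu_m|>42\sqrt{t/(\alpha m)}\big]\le2e^{-t}.
\]
\item[(c)] \emph{(The data certify the error.)} Split $4m$ samples into halves $S_1,S_2$, and let
$\hat Z=\sup_{h\in\cH}|\Pemp(S_1)h-\Pemp(S_2)h|$. With probability at least $1-3e^{-t}$,
\[
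Z_{4m}-96\sqrt{t/m}\ \le\ \hat Z\ \le\ 2\mu_m+64\sqrt{t/m}.
\]
\end{enumerate}
\end{corollary}

Part (c) is a PERM counterpart of the maximum discrepancy penalty of \cite{BBL02}. It gives an
observable, hypothesis-dependent bound that keeps the full benefit of independence, in a direction
suggested at the end of \cite{Lin22}.

\medskip\noindent\textbf{Remark 1.}
We prove Theorem~\ref{thm:main} with $\err$ replaced by any functional
$P\mapsto\max_f\{Pf-c_f\}$, where $f:T\to[0,1]$ and $c_f\in\mathbb R$. So it also applies to the
optimal value computed by PERM. It extends to countable classes on arbitrary measurable spaces
$T^j$ as well. Indeed, $\E[\Pemp(S)|h-h'|]=D|h-h'|$, and each $h$ is an $L^1(D)$ limit of functions
that are constant on the cells of a product of finite partitions. So the moment bounds
\eqref{eq:mgf} below pass to finite classes, and then to countable ones by monotone convergence.

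\medskip\noindent\textbf{Remark 2.}
For U-processes of order $d$ on $N$ samples, the same method gives deviations $O(\sqrt{dt/N})$,
where McDiarmid's inequality gives $O(d\sqrt{t/N})$. See Appendix~\ref{app:u}.

\medskip
Here is the intuition for Theorem~\ref{thm:main}. Fluctuations are governed by the sum of the
squared changes of the error when single entries are deleted. Each change has a linear part, in
which the worst hypothesis is held fixed, and a remainder. The linear parts of all $n$ columns
draw on the variance of one bounded function, so together they contribute only $O(1/m)$. The
remainders may contribute much more. But they are nonnegative by convexity, so they also raise the
expected error of the smaller sample. Any excess fluctuation is therefore paid for by a drop in
the learning curve.

\subsection{Proof of Theorem~\ref{thm:main}}
For a bounded random variable $G$, let $L_a(G)=\frac1a\ln\E e^{aG}$ for $a\ne0$, and
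$L_0(G)=\E G$. This is continuous in $a$, and for $a\ne0$,
\begin{equation}\label{eq:herbst}
\frac{d}{da}L_a(G)=\frac{\Ent(e^{aG})}{a^2\,\E e^{aG}} .
\end{equation}
We will show that each extra sample allows us to increase $a$ by a constant. Leave-one-out entropy
estimates go back to the proofs of Talagrand's inequality by Massart and Bousquet (see
\cite[Chapter 12]{BLM13}). Raising an exponent while a function is being smoothed is the idea
behind hypercontractivity \cite{Gro75,BGL01}; here the sample size plays the role of time. Our
passage from one column to $n$ columns is in the spirit of Maurey's tensorization \cite{Mau91}.

\paragraph{One extra sample.}
Fix a finite set $X$ and a finite family of pairs $(v,c)$ with $v:X\to[0,1]$ and $c\in\mathbb R$.
For $\gamma\ge0$ and a distribution $P$ on $X$, define
\[
\phi_\gamma(P)=\max_{(v,c)}\{Pv-\gamma\Var_P(v)-c\}.
\]
Note that $0\le\phi_\gamma-\phi_{\gamma+\eta}\le\eta/4$ for $\eta\ge0$. We write
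$a_-=\max\{-a,0\}$.

\begin{lemma}\label{lem:step}
Let $P_1,\dots,P_M$ be identically distributed random distributions on $X$. Suppose that they are
functions of $M$ independent random variables, and that $P_i$ does not depend on the $i$-th one.
Let $P=\frac1M\sum_iP_i$, and suppose that always
\[
\dTV(P_i,P)\le\tau\ \text{ for all } i,\qquad
\sum_{i=1}^M(P_iw-Pw)^2\le\sigma\Var_P(w)\ \text{ for all } w:X\to\mathbb R .
\]
Let $\gamma\ge0$, $\eta,\zeta>0$, $\kappa\ge1+2(\gamma+\eta)$ and $a,a+\zeta\in[-\lambda,\lambda]$.
Put $\rho=\kappa\tau+\eta/4$ and $K=\kappa^2\sigma/\eta+2M\rho$. If
\begin{equation}\label{eq:cond}
\frac K2\Big(\zeta+\frac{a_-}{M}\Big)e^{\lambda\rho+\kappa\zeta}\le1,
\end{equation}
then $L_{a+\zeta}(\phi_{\gamma+\eta}(P))\le L_a(\phi_\gamma(P_1))$.
\end{lemma}

\begin{proof}
For $z\in[0,1]$, the function $w_{v,z}=v-\gamma(v-z)^2$ satisfies
\begin{equation}\label{eq:lip}
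|w_{v,z}(x)-w_{v,z}(x')|\le\kappa\,|v(x)-v(x')|\le\kappa .
\end{equation}
Since $\phi_\gamma(Q)=\max_{(v,c)}\max_{z\in[0,1]}\{Qw_{v,z}-c\}$, the functional $\phi_\gamma$ is
$\kappa$-Lipschitz in total variation. The same holds for $\phi_{\gamma+\eta}$. Let
\[
G=\phi_{\gamma+\eta}(P),\qquad G_i=\phi_\gamma(P_i),\qquad d_i=G_i-G,\qquad
\bar d=\frac1M\sum_id_i .
\]
Then $|d_i|\le\rho$, and $G$ takes values in an interval of length $\kappa$.

Let $(v,c)$ attain the maximum in $G$. Put $V=\Var_P(v)$, $w=w_{v,Pv}$ and $y_i=P_iw-Pw$. We have
$\sum_iy_i=0$, and by \eqref{eq:lip}, $|y_i|\le\rho$ and $\sum_iy_i^2\le\sigma\kappa^2V$. Moreover,
$G_i\ge P_iw-c=G+\eta V+y_i$. Hence $d_i-y_i\ge\eta V\ge0$ and $\bar d\ge\eta V\ge0$. This gives
the key pointwise estimate
\begin{equation}\label{eq:self}
\sum_id_i^2=\sum_iy_i^2+\sum_i(d_i-y_i)(d_i+y_i)\le\sigma\kappa^2V+2\rho M\bar d\le K\bar d .
\end{equation}
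Put $K'=\frac K2e^{\lambda\rho}$. Since $\varphi(x)\le\frac{x^2}2e^{|x|}$, it follows that
\begin{equation}\label{eq:phi}
\sum_i\varphi(bd_i)\le b^2K'\bar d\qquad\text{for }|b|\le\lambda .
\end{equation}

Let $\E_b[\,\cdot\,]=\E[\,\cdot\;e^{bG}]/\E e^{bG}$. For $b\in[a,a+\zeta]$, the density of $\E_b$
with respect to $\E_a$ is at most $e^{\kappa\zeta}$. So \eqref{eq:herbst}, Fact~\ref{fact}(ii) and
\eqref{eq:phi} give $\frac d{db}L_b(G)\le K'\E_b\bar d\le K'e^{\kappa\zeta}\E_a\bar d$ for nonzero
$b$ in this interval. Integrating,
\begin{equation}\label{eq:cost}
L_{a+\zeta}(G)-L_a(G)\le\zeta K'e^{\kappa\zeta}\,\E_a\bar d .
\end{equation}
On the other hand, we claim that
\begin{equation}\label{eq:gain}
L_a(G_1)-L_a(G)\ge\Big(1-\frac{a_-K'}M\Big)\E_a\bar d .
\end{equation}
The $G_i$ are identically distributed, so this is an equality for $a=0$, and for $a\ne0$ the left
side equals $\frac1a\ln\E_a[\frac1M\sum_ie^{ad_i}]$. If $a>0$, the claim is Jensen's inequality.
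If $a<0$, the inequality $\ln x\le x-1$ shows that the left side is at least
$\frac1a\E_a[a\bar d+\frac1M\sum_i\varphi(ad_i)]$, and the claim follows from \eqref{eq:phi}.
By \eqref{eq:cond}, the right side of \eqref{eq:cost} is at most that of \eqref{eq:gain}.
\end{proof}

\paragraph{One column.}
Applying Lemma~\ref{lem:step} $r$ times gives the next lemma. The calculation is in
Appendix~\ref{app:column}.

\begin{lemma}\label{lem:column}
Let $1\le r\le m$ and $0<\lambda\le r/30$, and put
$\gamma=\frac{\lambda}{2m}(1+\frac2m)e^{20\lambda/r}$. Then $\gamma\le3\lambda/r$. Moreover, if $P$
and $Q$ are the empirical distributions of $m+r$ and of $m$ i.i.d.\ samples from a distribution on
$X$, then
\[
L_\lambda(\phi_\gamma(P))\le\E\,\phi_0(Q)\qquad\text{and}\qquad
\E\,\phi_\gamma(P)\le L_{-\lambda}(\phi_0(Q)).
\]
\end{lemma}

Lemma~\ref{lem:column} has no additive error term. Its only loss is a variance penalty, and we now
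show that the penalties of all $n$ columns add up to $O(\gamma)$.

\paragraph{All columns.}
Since $T$ is finite, we may assume by uniform approximation that $\cH$ is finite. Then
$\err(P)=\max_f\{Pf-c_f\}$, where $f$ ranges over all $h$ and $1-h$ with $h\in\cH$, and $c_f=Df$.

Fix $0<\lambda<r/30$, take $\gamma$ from Lemma~\ref{lem:column}, and let
$\beta=2\gamma/(1-\gamma)$. For a function $u$ with values in $[0,1]$, define
$\langle u\rangle_P=-\frac1\beta\ln Pe^{-\beta u}\in[0,1]$. This average can be taken one
coordinate at a time, $\langle u\rangle_{P\times P'}=\langle\langle u\rangle_P\rangle_{P'}$, and it
satisfies
\begin{equation}\label{eq:soft}
Pu-\beta/8\ \le\ \langle u\rangle_P\ \le\ Pu-\gamma\Var_P(u).
\end{equation}
The left inequality is Hoeffding's lemma. For the right one, let $\psi(b)=\ln Pe^{-b(u-Pu)}$. For
$b\ge0$, $\psi''(b)$ is the variance of $u$ under a distribution whose density with respect to $P$
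is at least $e^{-b}$, so $\psi''(b)\ge e^{-b}\Var_P(u)$. Integrating twice and using
$e^{-\beta}\ge\frac{2-\beta}{2+\beta}$, we get
$\psi(\beta)\ge\frac{\beta^2}{2+\beta}\Var_P(u)=\beta\gamma\Var_P(u)$, as required.

Let $P^j$ and $Q^j$ be the empirical distributions of $m+r$ and of $m$ samples from $D^j$, with all
$2n$ of them independent. We write $P^{\le j}$, $Q^{>j}$, etc.\ for the corresponding products. For
$0\le j\le n$, define the hybrid
\[
\Phi_j=\max_f\big\{Q^{>j}\langle f\rangle_{P^{\le j}}-c_f\big\},
\]
where $\langle f\rangle_{P^{\le j}}$ is a function of the last $n-j$ coordinates. We may identify
$Z_m$ with $\Phi_0$ and $Z_{m+r}$ with $\err(P^{\le n})$. By \eqref{eq:soft},
$Z_{m+r}\le\Phi_n+\beta/8$.

Fix $j\ge1$. For a value $\xi$ of $(P^{<j},Q^{>j})$, let
$v_{f,\xi}=Q^{>j}\langle f\rangle_{P^{<j}}$, a function from $T^j$ to $[0,1]$. By \eqref{eq:soft}
and the convexity of $u\mapsto\Var_{P^j}(u)$,
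\[
\Phi_{j-1}=\max_f\{Q^jv_{f,\xi}-c_f\},\qquad
\Phi_j\le\max_f\{P^jv_{f,\xi}-\gamma\Var_{P^j}(v_{f,\xi})-c_f\}.
\]
Now average over $\xi$ according to any fixed distribution $\nu$, keeping $P^j$ and $Q^j$ fixed.
An average of maxima is a maximum over the finitely many maps $F:\xi\mapsto f$. Let $\phi$ be the
functional on $T^j$ given by the pairs $(\E_\nu v_{F(\xi),\xi},\ \E_\nu c_{F(\xi)})$. Using the
convexity of the variance again, we get
\begin{equation}\label{eq:reduce}
\E_\nu\Phi_{j-1}=\phi_0(Q^j),\qquad\E_\nu\Phi_j\le\phi_\gamma(P^j).
\end{equation}

We use this for two choices of $\nu$. First, freeze $P^{<j}$ and average over $Q^{>j}$. With
$A_j=\E[\Phi_j\mid P^{\le j}]$, \eqref{eq:reduce} and the first inequality of
Lemma~\ref{lem:column} give $\E[e^{\lambda A_j}\mid P^{<j}]\le e^{\lambda A_{j-1}}$. Second, freeze
$Q^{>j}$ and average over $P^{<j}$. With $B_j=\E[\Phi_j\mid Q^{>j}]$, the second inequality gives
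$\E[e^{-\lambda B_{j-1}}\mid Q^{>j}]\le e^{-\lambda B_j}$. Taking expectations and chaining over
$j$,
\[
\E e^{\lambda\Phi_n}\le e^{\lambda\E\Phi_0},\qquad\E e^{-\lambda\Phi_0}\le e^{-\lambda\E\Phi_n}.
\]
Since $\gamma\le3\lambda/r$, we have
$e^{20\lambda/r}/(1-\gamma)\le(1-30\lambda/r)^{-1}$. Therefore
\begin{equation}\label{eq:mgf}
\max\Big\{\ln\E e^{\lambda(Z_{m+r}-\mu_m)},\ \ln\E e^{\lambda(\mu_{m+r}-Z_m)}\Big\}
\le\frac{\lambda\beta}8\le\frac{(1+2/m)\,\lambda^2}{8m\,(1-30\lambda/r)} .
\end{equation}
By Fact~\ref{fact}(iii), each of the two deviations exceeds
$\sqrt{(1+2/m)\,t/(2m)}+30t/r$ with probability at most $e^{-t}$. This quantity is at most
$\Delta$, because $\sqrt{1+2/m}\le1+1/m$ and $\frac1m\sqrt{t/(2m)}\le t/r$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let each coordinate equal $1$ with probability $2^{-1/m}$, and take the conjunctions of $\ell$
variables. Each has mean $\pi=2^{-\ell/m}$. Let $W_M$ be the number of all-ones columns in a sample
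of size $M$, so that $W_M\sim\mathrm{Bin}(n,2^{-M/m})$. If $\pi\le1/2$, then
\begin{equation}\label{eq:hi}
Z_M\le1-\pi,\quad\text{with equality if }W_M\ge\ell .
\end{equation}
If $W_m\le\ell-u$ for some $u>0$, every conjunction involves at least $u$ columns that contain a
zero. Its mean under $\Pemp(S)$ is then at most $(1-1/m)^u$. Hence
\begin{equation}\label{eq:lo}
Z_m\le\max\{e^{-u/m}-\pi,\ \pi\}\quad\text{if }W_m\le\ell-u .
\end{equation}

(a) Take $\ell=n/2$ and $u=n^{1/3}$. Then $\pi\to0$, and by the central limit theorem each of the
events $W_m\ge\ell$ and $W_m\le\ell-u$ has probability tending to $1/2$. Apply \eqref{eq:hi} and
\eqref{eq:lo}.

(b) Let $u=\lfloor tm/(24r)\rfloor\ge tm/(48r)$. Let $n$ be the least even integer with
$n\ge4um/r$, so that $n\le6um/r$, and let $\ell=n/2+u\le n$. Then
$\ell/m\ge2u/r\ge tm/(24r^2)\ge2$, so $\pi\le1/4$. The event $W_m\le n/2$ has probability at least
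$1/2$, and on it \eqref{eq:lo} gives $1-\pi-Z_m\ge\frac12\min\{1,u/m\}$. With \eqref{eq:hi}, this
yields
\[
1-\pi\ \ge\ \mu_m+\tfrac14\min\{1,u/m\}\ \ge\ \mu_m+\tfrac1{192}\min\{1,t/r\}.
\]
It remains to show that $\Pr[W_{m+r}\ge\ell]\ge e^{-t}$. Here $W_{m+r}\sim\mathrm{Bin}(n,q)$ with
$q=2^{-1-r/m}\in[\frac14,\frac12]$, and
$0\le\frac\ell n-q\le\frac{r}{4m}+\frac{r\ln2}{2m}\le0.6\,\frac rm$. A $\mathrm{Bin}(n,\ell/n)$
variable has median $\ell$, because its mean is an integer. Changing measure and applying the
Cauchy--Schwarz inequality,
\[
\frac14\le\Pr[W_{m+r}\ge\ell]\Big(1+\frac{(\ell/n-q)^2}{q(1-q)}\Big)^n
\le\Pr[W_{m+r}\ge\ell]\;e^{12ur/m}.
\]
So the probability is at least $\frac14e^{-t/2}\ge e^{-t}$. \qed

\subsection{Proof of Theorem~\ref{thm:tv}}
Write $P=\Pemp(S)=P^1\times\cdots\times P^n$, and let $P^{-j}$ and $D^{-j}$ be the products without
the $j$-th factor. We study the overlap
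\[
G=1-\dTV(P,D)=\sum_{x\in T}\min\{P(x),D(x)\}.
\]
Let $b_j=\frac12\sum_z\big(\sqrt{P^j(z)}-\sqrt{D^j(z)}\big)^2=1-\sum_z\sqrt{P^j(z)D^j(z)}$ and
$H=\sum_jb_j$. Since $b_j\le1$,
\begin{equation}\label{eq:hell}
G\le\sum\sqrt{PD}\le e^{-H},\qquad\sum\sqrt{P^{-j}D^{-j}}\le e^{1-H}.
\end{equation}
The set $U_j=\{z:P^j(z)<D^j(z)/4\}$ of underrepresented values satisfies $D^j(U_j)\le8b_j$, and so
$P^j(U_j)\le2b_j$. For $g:T\to[0,1]$, let $g_j=P^{-j}g$, a function on $T^j$. The functions
$g_j-Pg$ are the projections of $g-Pg$ onto mutually orthogonal subspaces of $L^2(P)$. Thus
\begin{equation}\label{eq:bessel}
\sum_j\Var_{P^j}(g_j)\le\Var_P(g)\le1/4 .
\end{equation}
We will use this for $f=\one[P<D]$ and for $\omega=\min\{1,D/P\}$, where $\omega=1$ if $P=0$. Note
that $P\omega=G$.

Let $S'$ be obtained from $S$ by replacing the entry $s_i^j$ with $z$, and use primes for
quantities computed from $S'$. Then $P'-P=\frac1m(\delta_z-\delta_{s_i^j})\times P^{-j}$, so
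$|G'-G|\le1/m$. At each point of $T$, the difference $\min\{P',D\}-\min\{P,D\}$ is at most each of
\[
(P'-P)f,\qquad\min\{(P'-P)_+,D\},\qquad(P'-P)_+\,\omega'.
\]
(For the last one, if $P\le P'$ then $\min\{P,D\}\ge P\omega'$.) Summing over $T$, and using
$\min\{x,y\}\le\sqrt{xy}$ and \eqref{eq:hell} for the middle bound,
\begin{equation}\label{eq:three}
m(G'-G)\le\min\Big\{f_j(z)-f_j(s_i^j),\ \ \sqrt{mD^j(z)}\,e^{1-H},\ \ \omega'_j(z)\Big\}.
\end{equation}
We use the first bound if $P^j(z)\ge D^j(z)/8$. Otherwise $z\in U_j$, and we use the second bound
if $mD^j(z)\le8$. In the remaining case $(P')^j(z)\le P^j(z)+1/m<D^j(z)/4$, so $z\in U_j'$, and we
use the third. This gives $m^2(G'-G)_+^2\le A_{ij}(S,z)+B_{ij}(S')$, where
\begin{align*}
A_{ij}(S,z)&=\big(f_j(z)-f_j(s_i^j)\big)^2\,\one[P^j(z)\ge D^j(z)/8]+8e^{2-2H}\,\one[z\in U_j],\\
B_{ij}(S)&=\omega_j(s_i^j)^2\,\one[s_i^j\in U_j].
\end{align*}
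By \eqref{eq:hell}, \eqref{eq:bessel} and $He^{-2H}\le1/(2e)$, for every $S$,
\begin{align*}
\sum_{i,j}\E_{z\sim D^j}A_{ij}(S,z)
&\le m\sum_j\big(16\Var_{P^j}(f_j)+64\,b_j\,e^{2-2H}\big)\le(4+32e)m\le91m,\\
\sum_{i,j}B_{ij}(S)
&\le m\sum_j\big(2\Var_{P^j}(\omega_j)+2G^2P^j(U_j)\big)\le\big(\tfrac12+\tfrac2e\big)m\le2m .
\end{align*}

Now let $z\sim D^j$ be independent of $S$, so that $(S,S')$ is an exchangeable pair, and let
$|\lambda|\le m$. Jensen's inequality gives $\Ent(e^Y)\le\Cov(Y,e^Y)$ for any bounded $Y$. By
Fact~\ref{fact}(i) and $|\lambda(G'-G)|\le1$,
\begin{align*}
\Ent(e^{\lambda G})
&\le\sum_{i,j}\E\big[\lambda(G'-G)(e^{\lambda G'}-e^{\lambda G})\,\one[G'>G]\big]
\le e\lambda^2\sum_{i,j}\E\big[(G'-G)_+^2\min\{e^{\lambda G},e^{\lambda G'}\}\big]\\
&\le\frac{e\lambda^2}{m^2}\sum_{i,j}\E\big[A_{ij}(S,z)\,e^{\lambda G}+B_{ij}(S')\,e^{\lambda G'}\big]
\le\frac{256\lambda^2}m\,\E e^{\lambda G}.
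\end{align*}
Integrating \eqref{eq:herbst} gives $\ln\E e^{\lambda(G-\E G)}\le256\lambda^2/m$ for
$|\lambda|\le m$. For $|\lambda|>m$ this holds trivially, since $0\le G\le1$. The Chernoff bound
completes the proof. \qed

\section{Conclusion and Future Directions}
The passage from expected error to high-probability error, which is automatic for ERM, can fail
completely for PERM at a given sample size. It is nevertheless valid for the total variation
distance, at most sample sizes, and after a few extra samples. To bound the sample complexity of
PERM for a class, it therefore suffices to bound its expected error.

Two questions remain. What property of a class, shared by the class of all functions but not by
conjunctions, gives concentration at every sample size? And does an analogue of
Theorem~\ref{thm:main} hold for other structured empirical distributions, such as the maximum
likelihood estimate of a Bayesian network on a known graph?

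\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:column}}\label{app:column}
Let $\zeta=\lambda/r\le1/30$ and $\theta=\frac\zeta2e^{20\zeta}$. Since $e^{20\zeta}\le2$, we have
$\theta\le\zeta$. We start with $m$ samples, penalty $0$, and exponent $0$ (for the first
inequality) or $-\lambda$ (for the second). For $M=m+1,\dots,m+r$ we pass from $M-1$ to $M$
samples, raise the exponent by $\zeta$, and raise the penalty by
$\eta_M=\theta(m+r+1)/(M-1)^2$. The final penalty is
\[
\sum_M\eta_M\le\theta(m+r+1)\,\frac{m+1}m\sum_M\frac1{(M-1)M}
=\theta\,\frac rm\cdot\frac{m+1}m\cdot\frac{m+r+1}{m+r}
\le\theta\,\frac rm\Big(1+\frac2m\Big)=\gamma\le3\zeta .
\]
As $\phi_\gamma$ is nonincreasing in $\gamma$, it suffices to verify the hypotheses of
Lemma~\ref{lem:step} at each step. We take $\kappa=1+6\zeta\le1.2$.

At step $M$, let $P_i$ be the empirical distribution of the samples $x_1,\dots,x_M$ with $x_i$
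removed. Their average $P$ is the empirical distribution of all $M$ samples, and
$P_iw-Pw=(Pw-w(x_i))/(M-1)$. So we can take $\tau=1/M$ and $\sigma=M/(M-1)^2$.

Put $q=(m+r+1)/M\le2$. Then $\eta_M=\theta q\sigma$, and
$M\eta_M=\theta\cdot\frac{m+r+1}{M-1}\cdot\frac M{M-1}\le6\zeta$. Since $\lambda\le\zeta M$,
\[
M\rho\le\kappa+1.5\zeta\le1.25,\qquad\lambda\rho+\kappa\zeta\le3\zeta,\qquad
K\le\frac{\kappa^2}{\theta q}+2.5 .
\]
The current exponent $a$ satisfies $a_-\le\zeta(m+r+1-M)$, so $\zeta+a_-/M\le\zeta q$. Therefore
\[
\frac K2\Big(\zeta+\frac{a_-}M\Big)\le\kappa^2e^{-20\zeta}+2.5\zeta
\le e^{-20\zeta}(\kappa^2+5\zeta)\le e^{-20\zeta}e^{12\zeta}e^{5\zeta}=e^{-3\zeta},
\]
which proves \eqref{eq:cond}. \qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
(a) Let $r=\lceil64t/\eps^2\rceil$, so that $m-r\ge\max\{m_0,r\}$. Apply Theorem~\ref{thm:main} to
the sample sizes $m-r$ and $m$. We have $\mu_{m-r}\le\mu_{m_0}$ and
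$\Delta\le\sqrt{t/(2r)}+31t/r\le\eps$.

(b) Call $m\le N$ \emph{bad} if $\mu_{m-r}-\mu_{m+r}>5r/(\alpha N)$ for some integer $1\le r<m$,
and assign one such interval $[m-r,m+r]$ to each bad $m$. As in the Vitali covering lemma,
greedily select disjoint intervals in order of decreasing radius, and let $r_1,r_2,\dots$ be the
selected radii. Every bad $m$ is within $2r_i$ of the center of the $i$-th selected interval for
some $i$, so there are at most $\sum_i5r_i$ bad values. The drops of $\mu$ over disjoint intervals
sum to at most $1$. Hence $\sum_i5r_i\le\alpha N$.

Suppose $m$ is not bad, and put $x=\sqrt{t/(\alpha m)}$. If $\alpha tm<1$ or $t>m/16$, then
$42x>1$ and there is nothing to prove. Otherwise, let
$r=\lceil\sqrt{\alpha tm}\rceil\le2\sqrt{\alpha tm}\le m/2$. Both $\mu_{m-r}$ and $\mu_{m+r}$ are
within $5r/(\alpha m)\le10x$ of $\mu_m$. Theorem~\ref{thm:main}, applied to the pairs $(m-r,m)$ and
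$(m,m+r)$, gives $\mu_{m+r}-32x\le Z_m\le\mu_{m-r}+32x$ with probability at least $1-2e^{-t}$.

(c) We may assume $t\le m$. Put $y=32\sqrt{t/m}$. Consider the product distribution $D\times D$ and
the hypotheses $(x,x')\mapsto\frac12(1+h(x)-h(x'))$, and let $Y_M$ be twice the generalization
error of $\Pemp$ for this problem with $M$ samples. Then $\hat Z=Y_{2m}$. Jensen's inequality and
the triangle inequality give $\mu_M\le\E Y_M\le2\mu_M$. By Theorem~\ref{thm:main} with $r=m$, each
of
\[
Z_{4m}\le\mu_{3m}+y,\qquad\hat Z\ge\E Y_{3m}-2y\ge\mu_{3m}-2y,\qquad
\hat Z\le\E Y_m+2y\le2\mu_m+2y
\]
fails with probability at most $e^{-t}$. \qed

\section{U-Processes of Arbitrary Order}\label{app:u}
Let $x_1,x_2,\dots$ be i.i.d.\ from a distribution $\nu$ on a finite set $\Omega$, and let $\cH$ be
a class of functions $\Omega^d\to[0,1]$. Given the samples, let $U_M$ be the distribution of
$(x_{i_1},\dots,x_{i_d})$, where $I=(i_1,\dots,i_d)$ is a uniformly random tuple of distinct
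indices in $\{1,\dots,M\}$. Let $Y_M=\sup_{h\in\cH}|U_Mh-\nu^dh|$.

\begin{theorem}
Let $N\ge2d$, $1\le R\le N$ and $t>0$, and put $\Delta=\sqrt{8dt/N}+30dt/R$. Then
\[
\Pr[Y_{N+R}>\E Y_N+\Delta]\le e^{-t}\qquad\text{and}\qquad
\Pr[Y_N<\E Y_{N+R}-\Delta]\le e^{-t}.
\]
\end{theorem}

\begin{proof}
As before, we may assume that $\cH$ is finite and write $Y_M=\phi_0(U_M)$. For $N<M\le N+R$, let
$P_i$ be $U_M$ conditioned on $i\notin I$. The average of the $P_i$ is $P=U_M$, and we can take
$\tau=d/M$ in Lemma~\ref{lem:step}. With covariances taken over $I$,
\[
P_iw-Pw=-\frac M{M-d}\,\Cov\big(w(x_{i_1},\dots,x_{i_d}),\ \one[i\in I]\big).
\]
The covariance matrix of the indicators $\one[i\in I]$ has largest eigenvalue
$\frac{d(M-d)}{M(M-1)}$. By the Cauchy--Schwarz inequality,
$\sum_i(P_iw-Pw)^2\le\frac{dM}{(M-d)(M-1)}\Var_P(w)$, so we can take $\sigma=2d/N$.

Let $0<\lambda\le R/(30d)$. Starting from penalty $0$ and exponent $0$ or $-\lambda$, apply
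Lemma~\ref{lem:step} $R$ times with $\zeta=\lambda/R$ and $\eta=8\zeta d/N$. The final penalty is
$\gamma=8\lambda d/N\le8/30$, so $\kappa=1.54$ is admissible. At each step,
\[
M\rho\le2d,\qquad K\le0.6/\zeta+4d,\qquad\zeta+a_-/M\le2\zeta,\qquad
\lambda\rho+\kappa\zeta\le0.12 .
\]
So the left side of \eqref{eq:cond} is at most $0.74\,e^{0.12}<1$. Since
$\phi_0\le\phi_\gamma+\gamma/4$, both $\ln\E e^{\lambda(Y_{N+R}-\E Y_N)}$ and
$\ln\E e^{\lambda(\E Y_{N+R}-Y_N)}$ are at most $2d\lambda^2/N$. Apply Fact~\ref{fact}(iii) with
$v=4d/N$ and $c=30d/R$.
\end{proof}

\end{document}
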